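# Strong Convergence under Unbounded Delays for Equilibrium Problems, Asymptotically Nonexpansive Mappings and a General System of Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zhao's viscosity scheme for a common solution of an equilibrium problem, a general system of variational inequalities and the fixed point problem of an asymptotically nonexpansive mapping $T$ in a Hilbert space. We allow each occurrence of the current iterate to be replaced by any convex combination of the iterates computed so far. We keep the assumptions that a common solution exists, that the Lipschitz constants of $T^n$ are $1+o(\alpha_n)$, where $\alpha_n\to0$ is the viscosity weight, and that the operator weights and resolvent parameters stay away from zero. If $T$ is uniformly asymptotically regular on bounded sets, the scheme converges strongly for all data exactly when one scalar recursion tends to zero. No bound on the delays is imposed. Without asymptotic regularity, the order in which old iterates are read matters. Suppose that only the operator input is delayed, that $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and that the relaxation weight is $(1-\alpha_n)\beta$ with $0<\beta<1$. Then delays up to $n^b$, $0\le b<1$, read in order, are always tolerated if and only if $a+b\le1$. Delays up to $c\log n$, read in any order, are always tolerated if and only if $c<2a/\log(1/\beta)$.

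*Mathematics Subject Classification:* 47H09, 47H10, 47J25, 65Y05.

*Keywords:* Asymptotically nonexpansive mapping, equilibrium problem, system of variational inequalities, viscosity method, asynchronous iteration, unbounded delay.

## 1. Introduction and Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *asymptotically nonexpansive* [11] if
$$\|T^nx-T^ny\|\le h_n\|x-y\|\qquad(x,y\in C,\ n\ge1),$$
where $1\le h_n\to1$. Its fixed point set is written $\operatorname{Fix}(T)$.

For $F:C\times C\to\mathbb R$, let $EP(F)$ be the set of $x\in C$ with $F(x,y)\ge0$ for every $y\in C$. We impose the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Let $A,B:C\to H$ be inverse-strongly monotone with constants $c_A,c_B>0$. Thus $\langle Ax-Ay,x-y\rangle\ge c_A\|Ax-Ay\|^2$, and likewise for $B$. Fix $\lambda\in(0,2c_A)$ and $\mu\in(0,2c_B)$. The general system of variational inequalities asks for $(x^*,y^*)\in C\times C$ with
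$$\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle\ge0,\qquad \langle\mu Bx^*+y^*-x^*,x-y^*\rangle\ge0\qquad(x\in C).\tag{1.1}$$
Ceng, Wang and Yao [4] showed that (1.1) holds exactly when $y^*=P_C(x^*-\mu Bx^*)$ and $x^*$ is fixed by
$$G=P_C(I-\lambda A)P_C(I-\mu B).$$

By *data* we mean $H,C,T,F,A,B,\lambda,\mu$ as above, a contraction $f:C\to C$ with constant $\rho<1$, and a point $x_1\in C$, subject to
$$\Omega:=\operatorname{Fix}(T)\cap EP(F)\cap\operatorname{Fix}(G)\ne\emptyset.$$

Zhao [20] combined these problems with the viscosity method [16, 18]. With $J_r$ denoting the resolvent of $F$ (Lemma 1.1), the scheme is
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nGJ_{r_n}x_n,\qquad \alpha_n+\beta_n+\gamma_n=1.\tag{1.2}$$
The main theorem of [20] gives strong convergence to the point $x^*=P_\Omega f(x^*)$ under the conditions
$$\alpha_n\to0,\quad \sum\alpha_n=\infty,\quad h_n-1=o(\alpha_n),\quad 0<\liminf\beta_n\le\limsup\beta_n<1,$$
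together with $\liminf r_n>0$, $r_{n+1}-r_n\to0$, and uniform asymptotic regularity of $T$ on bounded sets. Related later work treats implicit rules [3] and countable families of nonexpansive mappings [9, 19]. These schemes are synchronous: each step starts from the result of the preceding one.

Step $n$ of (1.2) contains $n$ successive evaluations of $T$. If the iteration proceeds while such computations are running, their inputs are out of date when they finish, and no fixed bound on the delay can be expected.

Arbitrary delays are classical for contractions in a maximum norm [1]. For nonexpansive problems, the closest results we know are the following. Elsner, Koltracht and Neumann [10] and Heaton and Censor [13] find common fixed points under bounded delays. Combettes and Eckstein [6] obtain weak and strong convergence for monotone inclusions, also under bounded delays. Hannah and Yin [12] prove weak convergence results under unbounded delays, with steps reduced according to the delays or their distribution. Combettes and Pennanen [8] use convex combinations of past iterates under a concentration condition on the averaging matrix. None of these works treats the powers of an asymptotically nonexpansive mapping.

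In this paper we determine how much outdated information (1.2) can tolerate. We retain the condition $h_n-1=o(\alpha_n)$ and the lower bounds on $\gamma_n$ and $r_n$.

* Under Zhao's regularity assumption, Theorem 2.1 allows arbitrary convex combinations of past iterates and identifies the exact replacement for $\sum\alpha_n=\infty$. It contains the theorem of [20].
* Theorem 2.2 dispenses with asymptotic regularity for three kinds of delay in the operator input, under further conditions on the weights.
* Theorem 2.3 shows that the constant obtained for reads in arbitrary order is best possible.

These results concern convergence, and we make no claim about speed.

We now fix the notation for memory. For each $n$, let $(\hat p_{nk})$, $(\bar p_{nk})$ and $(\tilde p_{nk})$ be probability vectors indexed by $1\le k\le n$. For a sequence $\{\xi_k\}$ of numbers or vectors, put
$$\hat\xi_n=\sum_k\hat p_{nk}\xi_k,\qquad \bar\xi_n=\sum_k\bar p_{nk}\xi_k,\qquad \tilde\xi_n=\sum_k\tilde p_{nk}\xi_k.$$
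Given nonnegative $\alpha_n,\beta_n,\gamma_n$ with sum one, define positive numbers $s_n$ by
$$s_1=1,\qquad s_{n+1}=\tfrac12\alpha_n\hat s_n+\beta_n\bar s_n+\gamma_n\tilde s_n.\tag{1.3}$$
Our criterion is
$$\lim_{n\to\infty}s_n=0.\tag{M}$$
Without memory, $s_{n+1}=(1-\alpha_n/2)s_n$, and (M) says that $\sum\alpha_n=\infty$.

The proofs use five lemmas, of which the first three are standard.

**Lemma 1.1** ([2, 7]). *Assume (A1)–(A4). For $r>0$ and $x\in H$, there is a unique $u=J_rx\in C$ such that*
$$F(u,y)+\tfrac1r\langle y-u,u-x\rangle\ge0\qquad(y\in C).$$
*The mapping $J_r$ is firmly nonexpansive, and $\operatorname{Fix}(J_r)=EP(F)$.*

If $u=J_rx$, the definition gives $u=J_1(u+(x-u)/r)$. Hence
$$\|u-J_1u\|\le\|x-u\|/r.\tag{1.4}$$

**Lemma 1.2** ([5, 11]). *If $S:C\to C$ is asymptotically nonexpansive, then $\operatorname{Fix}(S)$ is closed and convex. If moreover $\operatorname{Fix}(S)\neq\emptyset$, $z_j\rightharpoonup z$ and $z_j-Sz_j\to0$, then $Sz=z$.*

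Thus $\Omega$ is closed and convex, and the contraction $P_\Omega f$ has a unique fixed point $x^*$. It satisfies
$$\langle f(x^*)-x^*,z-x^*\rangle\le0\qquad(z\in\Omega).\tag{1.5}$$

**Lemma 1.3.** *The mapping $G$ is nonexpansive, and there is $\kappa\in(0,1)$ such that*
$$\|Gx-p\|^2\le\|x-p\|^2-\kappa\|x-Gx\|^2\qquad(x\in C,\ p\in\operatorname{Fix}(G)).$$

*Proof.* Let $4\kappa=\min\{1,\,2c_A/\lambda-1,\,2c_B/\mu-1\}$. Each of the four factors $S$ of $G$ satisfies
$$\|Sx-Sy\|^2\le\|x-y\|^2-4\kappa\|(I-S)x-(I-S)y\|^2.$$
Apply these inequalities successively, starting from $x$ and $p$. The four vectors in the subtracted terms add up to $x-Gx$, so the Cauchy–Schwarz inequality gives the result. □

The next lemma extends the scalar lemma used in [18] to recursions with memory.

**Lemma 1.4.** *Assume (M). Let $0\le\omega<1$ and $\eta\ge0$. If a real sequence satisfies*
$$b_{n+1}\le\omega\alpha_n\hat b_n+\beta_n\bar b_n+\gamma_n\tilde b_n+\eta\alpha_n\qquad(n\ge n_0),$$
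*then $\limsup b_n\le\eta/(1-\omega)$.*

*Proof.* Choose $\nu\in(0,1]$ with $2^{-\nu}\ge\omega$, and put $\pi_n=s_n^\nu$. Concavity and (1.3) give
$$\pi_{n+1}\ge\omega\alpha_n\hat\pi_n+\beta_n\bar\pi_n+\gamma_n\tilde\pi_n.$$
Choose $K\ge0$ with $b_n\le\eta/(1-\omega)+K\pi_n$ for $n\le n_0$. This bound extends to all $n$ by induction, and $\pi_n\to0$. □

The last lemma is the source of the factor $2$ in the logarithmic threshold.

**Lemma 1.5.** *Let $0<\beta<1$ and $\varepsilon>0$. Let $d,q,l$ be positive integers with $l(2q-d)\ge d$, and put $W=2(l+1)(d+1)$. Suppose that nonnegative numbers $e_k$ and integers $\sigma(k)$ satisfy*
$$k-d\le\sigma(k)\le k,\qquad e_{k+1}\ge\beta e_k+(1-\beta)e_{\sigma(k)}\qquad(N-W\le k<N).$$
*We use the following terms.*

* *A **run** is a maximal interval of integers in $[N-W,N]$ on which $e_k\le\varepsilon$.*
* *A run $I$ **leads to** a run $I'$ if $k+1\in I$ and $\sigma(k)\in I'$ for some $k$.*
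* *A run $I$ is **locked** if, for some $k$, we have $k,k+1\in I$ and the indices $\sigma(k-1),\sigma(k)$ lie in a common run.*

*If $e_N\le\beta^q\varepsilon$, then there are runs $I_0\ni N,I_1,\dots,I_i$ with $i\le l$, each leading to the next, such that $I_i$ is locked.*

*Proof.* Suppose not. Call $m$ *deep* if $e_m\le\beta^q\varepsilon$. Since $e_{k+1}\ge\beta e_k$, indices in $[N-W,N]$ satisfy
$$i<j,\quad e_i>\varepsilon,\quad e_j\le\beta^b\varepsilon\quad\Longrightarrow\quad j-i>b.\tag{1.6}$$

Let $m\ge N-W+2(d+1)$ be deep, and suppose its run $I$ is not locked. Then $I$ does not contain $[m-d-2,m]$, for otherwise $k=m-1$ would lock it. So the index $s$ immediately preceding $I$ satisfies $s\ge m-d-2$ and $e_s>\varepsilon$. Let $t$ be the first deep index of $I$, and put $\Lambda(I)=t-s$.

Call $k\in[s,t)$ a *record* if $e_{k+1}<\min\{e_s,\dots,e_k\}$. At a record, the assumed inequality forces
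$$e_{\sigma(k)}<e_{k+1},\qquad\text{and hence}\qquad \sigma(k)<s.\tag{1.7}$$
Since $t-1$ is a record, $m'=\sigma(t-1)$ is deep and $m-2(d+1)\le m'<s$. Thus $I$ leads to the run $I'$ containing $m'$, and
$$1\le\Lambda(I)\le t-1-m'\le d.$$
Starting from $m=N$, this construction gives runs $I_0,\dots,I_l$, none of them locked. It suffices to show that consecutive runs $I,I'$ in this list satisfy
$$\Lambda(I')\le\Lambda(I)-(2q-d),\tag{1.8}$$
since this yields the contradiction $\Lambda(I_l)\le0$.

The running minimum of $e_s,e_{s+1},\dots$ changes only at records, where it is multiplied by a factor of at least $\beta$. So there are at least $q+1$ records. Two of them are adjacent, because $t-s\le d<2q$. Let $k$ be the last index for which $k-1$ and $k$ are both records, and define the integer $b\ge0$ by
$$\beta^{b+1}\varepsilon<e_k\le\beta^b\varepsilon.$$
By (1.6), $k-s\ge b+1$. Since $e_{k+1}>\beta^{b+2}\varepsilon$, at least $q-b-1$ records follow $k$. No two records from $k$ onwards are adjacent, so
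$$\Lambda(I)\ge(k-s)+1+2(q-b-1)\ge2q-b.\tag{1.9}$$

As $I$ is not locked, one of $\sigma(k-1),\sigma(k)$ lies outside $I'$. Call it $j$. By (1.7),
$$k-1-d\le j<s,\qquad e_j\le\beta^b\varepsilon.$$
If $j>m'$, some index $i$ between them has $e_i>\varepsilon$. Then $j-m'>b$ by (1.6), and
$$d\ge t-1-m'\ge\Lambda(I)+(j-m')>2q,$$
which is false. Hence $j$ lies to the left of $I'$, while $I'$ lies to the left of $s$. Therefore
$$\Lambda(I')\le s-j\le d+1-(k-s)\le d-b.$$
Together with (1.9), this proves (1.8). □

## 2. Main Results

**Theorem 2.1.** *For data as in Section 1 and arbitrary memory weights, let*
$$\begin{cases}
F(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-\tilde x_n\rangle\ge0\quad(y\in C),\\
y_n=P_C(u_n-\mu Bu_n),\\
x_{n+1}=\alpha_nf(\hat x_n)+\beta_n\bar x_n+\gamma_nT^nP_C(y_n-\lambda Ay_n),
\end{cases}\tag{2.1}$$
*where $u_n\in C$, $\alpha_n,r_n>0$ and $\beta_n,\gamma_n\ge0$. Assume that*

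(i) $\alpha_n+\beta_n+\gamma_n=1$;

(ii) $\alpha_n\to0$ *and* $(h_n-1)/\alpha_n\to0$;

(iii) $\liminf\gamma_n>0$;

(iv) $\liminf r_n>0$;

(v) $\sup_{x\in E}\|T^{n+1}x-T^nx\|\to0$ *for every bounded $E\subset C$.*

*If (M) holds, then $x_n\to x^*=P_\Omega f(x^*)$ and $y_n\to y^*=P_C(x^*-\mu Bx^*)$ strongly, and $(x^*,y^*)$ solves (1.1). If (M) fails, then $x_n\not\to x^*$ for some data with $H=\mathbb R$ and $T=I$.*

*Proof.* For the last assertion, take $C=\mathbb R$, $F=0$, $A=B=0$, $T=I$, $f(x)=x/2$ and $x_1=1$. Then $x_n=s_n$ and $x^*=0$.

Now assume (M). Put
$$v_n=Gu_n,\qquad z_n=T^nv_n,\qquad w=f(x^*)-x^*,$$
and fix $\gamma_*\in(0,\liminf\gamma_n)$. Inequalities below are asserted for large $n$, and $K$ denotes a constant independent of $n$ whose value may change.

By (ii),
$$\|x_{n+1}-x^*\|\le\Big(1-\frac{1-\rho}{2}\alpha_n\Big)\max_{k\le n}\|x_k-x^*\|+\alpha_n\|w\|.$$
So $\{x_n\}$ is bounded, and so are $\{u_n\}$, $\{v_n\}$, $\{z_n\}$ and $\{f(\hat x_n)\}$.

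We first estimate $\phi_n=\|x_n-x^*\|^2$. For a real sequence $\xi$, write
$$(\mathcal L\xi)_n=\rho^2\alpha_n\hat\xi_n+\beta_n\bar\xi_n+\gamma_n\tilde\xi_n,$$
and set
$$D_n=\beta_n\sum_k\bar p_{nk}\|x_k-z_n\|^2+\sum_k\tilde p_{nk}\|x_k-u_n\|^2+\|u_n-v_n\|^2.$$
The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, with $y=\alpha_nw$, gives
$$\begin{aligned}
\phi_{n+1}\le{}&\rho^2\alpha_n\|\hat x_n-x^*\|^2+\beta_n\|\bar x_n-x^*\|^2+\gamma_n\|z_n-x^*\|^2\\
&-\beta_n\gamma_n\|\bar x_n-z_n\|^2+2\alpha_n\langle w,x_{n+1}-x^*\rangle.
\end{aligned}$$
Lemmas 1.1 and 1.3 and condition (ii) give
$$\|z_n-x^*\|^2\le\|\tilde x_n-x^*\|^2-\|\tilde x_n-u_n\|^2-\kappa\|u_n-v_n\|^2+o(\alpha_n).$$
For any probability vector $(p_k)$ with mean $m=\sum p_kx_k$, and any $z\in H$,
$$\sum p_k\|x_k-z\|^2=\|m-z\|^2+\sum p_k\|x_k-m\|^2.$$
Combining these three relations, we obtain
$$\phi_{n+1}\le(\mathcal L\phi)_n-\kappa\gamma_*D_n+2\alpha_n\langle w,x_{n+1}-x^*\rangle+o(\alpha_n).\tag{2.2}$$
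We also have
$$\|x_{n+1}-z_n\|\le K\alpha_n+\beta_n\|\bar x_n-z_n\|\le K\alpha_n+\sqrt{D_n}.\tag{2.3}$$

Next we treat the residual
$$R(x)=\|x-J_1x\|+\|x-Gx\|,\qquad \psi_n=R(x_n)^2.$$
The difficulty is that $D_n$ controls $R$ at the old iterates read in step $n$, whereas (2.2) involves the new iterate. By (1.4) and (iv), $R(u_n)\le K\sqrt{D_n}$. Since $R$ is $4$-Lipschitz, it follows that $\tilde\psi_n\le KD_n$. The Lipschitz property also gives
$$\psi_k\le(1+\gamma_*)\psi_{n+1}+K\|x_k-x_{n+1}\|^2.$$
Multiply by $\beta_n\bar p_{nk}$ and sum over $k$. Using $\beta_n\le1-\gamma_*$ and (2.3), we get
$$\beta_n\bar\psi_n\le(1-\gamma_*^2)\psi_{n+1}+K(D_n+\alpha_n).$$
As $\{\psi_n\}$ is bounded, there is $K_1>0$ such that
$$-\psi_{n+1}\le-(\mathcal L\psi)_n-\gamma_*^2\psi_{n+1}+K_1(D_n+\alpha_n).\tag{2.4}$$

To treat $T$, fix $\theta\in(0,1/2)$ and define
$$e_1=0,\qquad e_{n+1}=D_n+(1-\theta)(\beta_n\bar e_n+\gamma_n\tilde e_n).\tag{2.5}$$
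Multiplication by $1+\theta$ shows that
$$e_{n+1}\le(\mathcal Le)_n-\theta e_{n+1}+2D_n.\tag{2.6}$$
We claim the following property.

**(P)** *Along every subsequence on which $e_{n+1}=O(\alpha_n)$, we have $\|x_{n+1}-Tx_{n+1}\|\to0$.*

Indeed, $D_n\le e_{n+1}$, so $x_{n+1}-z_n\to0$ along the subsequence by (2.3). Also $Tz_n-z_n=T^{n+1}v_n-T^nv_n\to0$ by (v). Since $T$ is Lipschitz, (P) follows. This is the only use of (v).

Finally, let $0<\eta\le\kappa\gamma_*/(K_1+2)$ and put
$$b_n=\phi_n-\eta\psi_n+\eta e_n.$$
From (2.2), (2.4) and (2.6),
$$b_{n+1}\le(\mathcal Lb)_n+\alpha_n\big(K_1\eta+t_n+o(1)\big),$$
where
$$t_n=2\langle w,x_{n+1}-x^*\rangle-\frac{\eta}{\alpha_n}\big(\gamma_*^2\psi_{n+1}+\theta e_{n+1}\big).$$
We show that $\limsup t_n\le0$, by a subsequence argument in the spirit of Maingé [15]. Suppose that $t_n\ge\delta>0$ along a subsequence. Along it, $\psi_{n+1}$ and $e_{n+1}$ are $O(\alpha_n)$. By (P) and Lemma 1.2, applied to $T$, $J_1$ and $G$, a further subsequence of $\{x_{n+1}\}$ converges weakly to some $z\in\Omega$. Then $2\langle w,z-x^*\rangle\ge\delta$, contrary to (1.5).

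Lemma 1.4 now gives $\limsup b_n\le2K_1\eta/(1-\rho^2)$. Hence
$$\limsup\phi_n\le\eta\Big(\frac{2K_1}{1-\rho^2}+\sup_k\psi_k\Big).$$
Letting $\eta\downarrow0$ proves that $x_n\to x^*$.

Since $s_{n+1}\ge\gamma_n\tilde p_{nk}s_k$, condition (M) implies $\tilde p_{nk}\to0$ for each fixed $k$. Thus $\tilde x_n\to x^*$, and consequently $u_n\to x^*$ and $y_n\to y^*$. The pair $(x^*,y^*)$ solves (1.1) because $Gx^*=x^*$. □

We turn to mappings that need not satisfy (v). Let $1\le\sigma(n)\le n$ be the index of the iterate read in step $n$, so that $n-\sigma(n)$ is the delay. Consider the special case of (2.1) given by
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT^nGJ_{r_n}x_{\sigma(n)}.\tag{2.7}$$

**Theorem 2.2.** *For data as in Section 1, let $\{x_n\}$ be generated by (2.7). Assume (i)–(iv), (M), and one of the following.*

(a) *$\liminf\beta_n>0$ and $\sup_n|\sigma(n+1)-\sigma(n)|<\infty$.*

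(b) *$\beta_n\to\beta\in(0,1)$, $\alpha_n=O(n^{-a})$ for some $a>0$, $\sigma$ is nondecreasing, and $n-\sigma(n)=o(n/\log n)$.*

(c) *$\beta_n\to\beta\in(0,1)$, $\alpha_n=O(n^{-a})$ for some $a>0$, and*
$$\limsup_{n\to\infty}\frac{n-\sigma(n)}{\log n}<\frac{2a}{\log(1/\beta)}.$$

*Then $x_n\to x^*$ and $y_n\to y^*$ strongly.*

*Proof.* We keep the preceding notation. It suffices to verify (P) for one value of $\theta$. Note that (M) implies $\sigma(n)\to\infty$. Put
$$\tau_k=\|x_k-Tx_k\|,\qquad \delta_k=\sqrt{e_{k+1}}+\alpha_k.$$
In all three cases $\liminf\beta_n>0$, and the powers of $T$ have a common Lipschitz constant. So (2.3) and the definition of $D_k$ give, for large $k$,
$$\|x_{k+1}-x_k\|+\|x_{k+1}-T^kx_{\sigma(k)}\|\le K\delta_k.\tag{2.8}$$
Comparing $x_{k+1}$ with each of $x_k$ and $T^kx_{\sigma(k)}$ yields
$$\tau_{k+1}\le h_k\min\{\tau_k,\tau_{\sigma(k)}\}+K\delta_k.\tag{2.9}$$
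As in Schu [17], we also compare consecutive powers. The triangle inequality along
$$x_{k+1},\quad T^kx_{\sigma(k)},\quad T^kx_{\sigma(k-1)},\quad Tx_k,\quad Tx_{k+1}$$
gives
$$\tau_{k+1}\le K\big(\delta_k+\delta_{k-1}+\|x_{\sigma(k)}-x_{\sigma(k-1)}\|\big).\tag{2.10}$$

By (2.5), $e_j+e_{\sigma(j)}\le Ke_{j+1}$ for large $j$. Suppose that $|\sigma(k)-\sigma(k-1)|\le m$, with $m$ fixed and $k$ large. Then $e_j\le K_me_{k+1}$ for $j=k$ and for every $j$ between $\sigma(k-1)$ and $\sigma(k)$, endpoints included. Hence (2.8) and (2.10) imply
$$\tau_{k+1}\le K_m\Big(\sqrt{e_{k+1}}+\sup_{j\ge\sigma(k)-m}\alpha_j\Big).\tag{2.11}$$
This proves (P) in case (a).

In the other two cases put $\gamma=1-\beta$. For large $k$,
$$e_{k+1}\ge(1-2\theta)\big(\beta e_k+\gamma e_{\sigma(k)}\big).\tag{2.12}$$
We must show that $\tau_N\to0$ when $N\to\infty$ along a subsequence with $e_N=O(N^{-a})$. The choices of $\theta$ below do not depend on the subsequence.

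*Case (b).* We may assume $a\le1$. Let $g=\lceil2\log N/\log(1/\gamma)\rceil$. Choose a fixed integer $m$, put $W=mg$, and then choose $\theta$, in such a way that for large $N$
$$(1-\beta^m)^g\ge N^{-a/8},\qquad (1-2\theta)^{-W}\le N^{a/8}.$$

Consider a random walk $X_0=N,X_1,\dots,X_W$. From $k+1$ it *steps* to $k$ with probability $\beta$ and *jumps* to $\sigma(k)$ with probability $\gamma$. The two kinds of move are distinguished even when $\sigma(k)=k$. The bound on the delays keeps the walk in $[N/2,N]$ for large $N$. By (2.12),
$$\mathbb E\,e_{X_i}\le N^{a/8}e_N\qquad(i\le W).$$
By Markov's inequality, the probability of visiting an index with $e_j>N^{-a/2}$ is $O(N^{-a/4})$.

A word $(i_1,\dots,i_g)\in\{0,\dots,m-1\}^g$ describes an initial path consisting of $i_1$ steps, a jump, $i_2$ steps, a jump, and so on. These paths have total probability $(1-\beta^m)^g\ge N^{-a/8}$, and each has probability at most $\gamma^g\le N^{-2}$. So, for large $N$, more than $N$ of them visit only indices with $e_j\le N^{-a/2}$. Two such paths have the same endpoint.

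At the first letter where their words differ, the two paths jump from distinct indices. Whenever they land at least $m$ apart, their next jumps again start from distinct indices. Since their endpoints agree, at some stage they jump from indices $k+1>k'+1$ with $\sigma(k)-\sigma(k')<m$. Monotonicity then gives
$$0\le\sigma(k)-\sigma(k-1)<m.$$
By (2.11), $\tau_{k+1}=O(N^{-a/4})$.

Now apply (2.9) along the path joining $N$ to $k+1$. It has $O(\log N)$ moves, and for each of them $h_j=1+O(N^{-a})$ and $\delta_j=O(N^{-a/4})$. Hence $\tau_N=O(N^{-a/4}\log N)\to0$.

*Case (c).* Choose $0<c<c'<2a/\log(1/\beta)$ with $n-\sigma(n)\le c\log n$ for large $n$. Fix an integer $l>c/(c'-c)$ and a number $a'$ with
$$0<a'<a-\tfrac12c'\log(1/\beta).$$
Put
$$d=\lceil c\log N\rceil,\qquad q=\lceil\tfrac12c'\log N\rceil,\qquad W=2(l+1)(d+1),\qquad \varepsilon=N^{-a'}.$$
Since $W=O(\log N)$, we can fix $\theta$ so that $(1-2\theta)^{-W}\le N^{a'/2}$ for large $N$.

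For large $N$ in the subsequence, $l(2q-d)\ge d$ and $e_N\le\beta^q\varepsilon$. By (2.12), the numbers $e_k'=(1-2\theta)^{N-k}e_k$ satisfy the hypotheses of Lemma 1.5. Let $I_0,\dots,I_i$ be the runs it provides.

If $k+1$ belongs to a run, then $e_{k+1}\le N^{-a'/2}$, so $\delta_k=O(N^{-a'/4})$. By (2.8), the iterates indexed by any one run differ by $O(N^{-a'/4}\log N)=o(1)$. The same is then true of their residuals $\tau_k$.

Because $I_i$ is locked, (2.10) shows that $\tau_k=o(1)$ uniformly on $I_i$. By (2.9), this property passes from a run to any run leading to it. After at most $l$ such passages we obtain $\tau_N\to0$. □

The constant in (c) cannot be increased, and the inequality must be strict. For $0<a\le1$ and $0<\beta<1$, consider the weights
$$\alpha_n=(n+1)^{-a},\qquad \beta_n=(1-\alpha_n)\beta,\qquad \gamma_n=(1-\alpha_n)(1-\beta).\tag{2.13}$$

**Theorem 2.3.** *Use the weights (2.13), and let $c\ge2a/\log(1/\beta)$. Take $H=C=\mathbb R$, $T=-I$, $F=0$, $A=B=0$ and $f\equiv1$. There is a sequence $\sigma$ with $0\le n-\sigma(n)\le c\log n$ such that, for every $x_1$, the iterates (2.7) fail to converge to $x^*=0$.*

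*Proof.* Choose an odd $N_0\ge3$ with $c\log N_0\ge2$, and define
$$p_j=\lfloor\tfrac c2\log N_j\rfloor,\qquad N_{j+1}=N_j+2p_j.$$
Let $m_j=N_j$ for even $j$ and $m_j=N_j-1$ for odd $j$. Set $\sigma(n)=m_j$ for odd $n\in[N_j,N_{j+1})$, and $\sigma(n)=n$ for all other $n$. The delay in block $j$ is at most $2p_j-1\le c\log n$.

Suppose that $x_n\to0$. With $\gamma=1-\beta$, the scheme becomes
$$x_{n+1}=\beta x_n+\gamma(-1)^nx_{\sigma(n)}+\xi_n,\qquad \xi_n=(1+o(1))\alpha_n.$$
Write $Y_j=x_{m_j}$ and $a_j=\alpha_{N_j}$. For odd $n$ in block $j$,
$$x_{n+2}+Y_j=\beta(x_n+Y_j)+\xi_n+\xi_{n+1}.$$
We have $\alpha_n=(1+o(1))a_j$ uniformly on blocks $j$ and $j+1$. The assumption on $c$ gives $\beta^{p_j}=O(a_j)$, while $x_{N_j}+Y_j\to0$. Iterating through the block therefore yields
$$x_{N_{j+1}}=-Y_j+\big(2/\gamma+o(1)\big)a_j.$$
The last step of the block has even index, so
$$x_{N_{j+1}-1}=-Y_j+\big(2/\gamma-1+o(1)\big)a_j.$$
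For even $j$, we have $Y_{j+1}=x_{N_{j+1}-1}$ and $Y_{j+2}=x_{N_{j+2}}$. Hence
$$Y_{j+2}=Y_j+(1+o(1))a_j.$$
The blocks have length $O(\log N_j)$ and $\sum_{n\ge2}\alpha_n/\log n=\infty$, so $\sum_{j\text{ even}}a_j=\infty$. This contradicts $Y_j\to0$. □

We close with three consequences. The first shows that the weights can be chosen during the iteration, with no advance knowledge of the delays. It uses a counter resembling Lamport's logical clock [14]. Say that step $n$ *uses* $k$ if $\hat p_{nk}+\bar p_{nk}+\tilde p_{nk}>0$.

**Corollary 2.1.** *Suppose that each index is used by only finitely many steps. Let $\{\zeta_j\}\subset(0,1)$ be nonincreasing, with $\zeta_j\to0$, $\sum\zeta_j=\infty$ and $h_j-1=o(\zeta_j)$. Define*
$$\ell_1=0,\qquad \ell_{n+1}=1+\min\{\ell_k:\text{step }n\text{ uses }k\},\qquad \alpha_n=\zeta_{\ell_{n+1}}.$$
*If (i), (iii), (iv) and (v) hold, then the iterates (2.1) converge strongly to $x^*$.*

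*Proof.* If $\ell_k\ge j$ for all large $k$, then $\ell_{n+1}\ge j+1$ for all large $n$. Thus $\ell_n\to\infty$ and $\alpha_n\to0$. Also $\ell_{n+1}\le n$, so $\alpha_n\ge\zeta_n$, and (ii) holds. Induction in (1.3) gives
$$s_n\le\prod_{j=1}^{\ell_n}(1-\zeta_j/2)\to0.$$
Theorem 2.1 applies. □

The obstruction in Theorem 2.3 disappears at the cost of one more evaluation of $T$ per step.

**Corollary 2.2.** *Replace $T^n$ in (2.1) by $\frac12(T^n+T^{n+1})$. If (i)–(iv) and (M) hold and $h_{n+1}-1=o(\alpha_n)$, then $x_n\to x^*$ strongly, for arbitrary memory weights and without (v).*

*Proof.* Repeat the proof of Theorem 2.1 with $z_n=\frac12(T^nv_n+T^{n+1}v_n)$. Now
$$\|z_n-x^*\|^2\le\|v_n-x^*\|^2-\tfrac14\|T^{n+1}v_n-T^nv_n\|^2+o(\alpha_n).$$
Since $\kappa\le1/4$, we may add $\|T^{n+1}v_n-T^nv_n\|^2$ to $D_n$. Then $\|z_n-Tz_n\|\le K\sqrt{D_n}$, and (P) follows from (2.3). □

**Corollary 2.3.** *Consider (2.7) with the weights (2.13), with $\liminf r_n>0$, and with data for which $h_n-1=o(n^{-a})$. Let $0\le b<1$ and $c>0$. Strong convergence to $x^*$ holds*

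1. *for all such data satisfying (v) and all $\sigma$ with $n-\sigma(n)\le n^b$, if and only if $a+b\le1$;*
2. *for all such data and all nondecreasing $\sigma$ with $n-\sigma(n)\le n^b$, if and only if $a+b\le1$;*
3. *for all such data and all $\sigma$ with $n-\sigma(n)\le c\log n$, if and only if $c<2a/\log(1/\beta)$.*

*Proof.* We first show that (M) holds whenever $n-\sigma(n)=O(n^{1-a}\log n)$. For $\pi_n=(\log(n+1))^{-\nu}$ with $0<\nu\le1$, we have
$$\pi_{\sigma(n)}/\pi_{n+1}\le1+K\nu\alpha_n$$
for large $n$, with $K$ independent of $\nu$. Choose $\nu$ with $K\nu\le1/2$. Since $s_{n+1}\le(1-\alpha_n/2)\max\{s_n,s_{\sigma(n)}\}$, induction gives $s_n=O(\pi_n)$. The three sufficiency statements now follow from Theorem 2.1 and from cases (b) and (c) of Theorem 2.2.

Necessity in the third statement is Theorem 2.3. For the other two, let $a+b>1$ and take the nondecreasing sequence $\sigma(n)=\max\{1,n-\lfloor n^b\rfloor\}$. Put $\pi_n=1+n^{-\nu}$, where now $0<\nu<a+b-1$. For large $n$,
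$$\beta_n\pi_n+\gamma_n\pi_{\sigma(n)}\ge\pi_n-2\alpha_n+\gamma_n\nu\lfloor n^b\rfloor n^{-\nu-1}\ge\pi_{n+1}.$$
By induction, $s_n$ is bounded below by a positive multiple of $\pi_n$. So (M) fails, and the last assertion of Theorem 2.1 supplies the counterexample. □
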